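# Singularities of minimum time extremals: chattering and spirals in the limit case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extremals of minimum time control-affine systems in dimension four, with control in the disk, under the rank condition $\det(F_1,F_2,F_{01},F_{02})\neq0$. They are known to be piecewise smooth, except possibly at the non generic points of a hypersurface $\Sigma_0$ of the singular locus. We show that this exception cannot be removed, even for polynomial systems. One such system has an extremal with infinitely many switchings in finite time. Another has an extremal whose control makes infinitely many turns. The second behavior is forced by the values of finitely many brackets, so it also occurs, at points where the Goh matrix is invertible, for generic systems of large dimension. The results concern extremals, and no optimality is claimed.

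## Introduction

Consider the minimum time problem for
$$\dot x=F_0(x)+u_1F_1(x)+u_2F_2(x),\qquad u_1^2+u_2^2\le1 .$$
Its extremals are smooth outside a codimension two subset $\Sigma$ of the cotangent bundle. In dimension four, a natural assumption, called (A) below, is that $F_1$, $F_2$ and their brackets with the drift form a frame. The set $\Sigma$ then splits into two open parts $\Sigma_\pm$ and the limit case $\Sigma_0$.

Near $\Sigma_-$ an extremal switches at most once, and near $\Sigma_+$ it does not switch [1, 2, 5]. Orieux and Roussarie [9] treated $\Sigma_0$ under a transversality condition. They found that the flow is still piecewise smooth, and that the control has one-sided limits. This leaves two questions at the other points of $\Sigma_0$:

– Does (A) prevent the accumulation of switchings, at least for analytic systems?

– Does the control at least have one-sided limits?

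Both answers are negative, for polynomial systems and at a point of finite degeneracy.

The closest general result is due to Boarotto, Chitour and Sigalotti [4]. They bound the order of accumulation of switchings for generic systems. They also show [4, Proposition 20] that, where the Goh matrix is invertible, accumulation can only occur on $\Sigma_0$. To our knowledge, no analytic example of such an accumulation was known. The classical chattering and spiraling extremals [6, 7, 10, 11] converge to singular extremals of order two. There the covector annihilates $F_1$, $F_2$ and all brackets of length two, which (A) forbids.

As in Fuller's example [6], our extremals are invariant under a discrete group of dilations. Here one period cannot be computed explicitly, and we obtain it by a degree argument. The passage from an example to generic systems of large dimension, by prescribing brackets, is an idea of Kupka [7].

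## 1. Setting

Let $F_0,F_1,F_2$ be smooth vector fields on a manifold $M$. For a word $I$ in the letters $0,1,2$, set $F_{iI}=[F_i,F_I]$ and $H_I(x,p)=\langle p,F_I(x)\rangle$. When $\dim M=4$, the assumption of [5, 9] is
$$\det(F_1,F_2,F_{01},F_{02})\neq0. \tag{A}$$

**Definition.** An *extremal* is a Lipschitz curve $z=(x,p)$ in $T^*M$, with $p\ne0$, solving $\dot z=\vec H_0+u_1\vec H_1+u_2\vec H_2$, where $u(t)$ maximizes $u_1H_1+u_2H_2$ over the disk for almost every $t$. It is *normal* if the constant
$$H^{\max}=H_0+\rho,\qquad \rho=\sqrt{H_1^2+H_2^2},$$
is positive. A *switching* is a jump of $u$.

Outside the singular locus $\Sigma=\{\rho=0\}$ we have $u=(H_1,H_2)/\rho$, and the extremal is smooth. The sets $\Sigma_-,\Sigma_0,\Sigma_+$ are the parts of $\Sigma$ where
$$D=H_{12}^2-H_{01}^2-H_{02}^2$$
is negative, zero and positive.

The Goh matrix $(H_{ij})_{i,j=1,2}$ is invertible when $H_{12}\ne0$. Under (A), this holds at all nonzero covectors of $\Sigma_0$. Where $H_{12}\ne 0$, the feedback $u_s=(-H_{02},H_{01})/H_{12}$ defines a smooth *singular flow* on $\Sigma$, which is admissible only where $D\ge0$. The generic condition of [9] says that $D$ has a simple zero along this flow.

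## 2. A model with two parameters

For $c,\gamma>0$, consider on $\mathbb R^4$ the fields
$$
\begin{aligned}
F_1&=\partial_1-\partial_2+(x_2-\gamma x_1^4)\,\partial_3+\left(x_1^2x_2^2-\tfrac c2x_3^2\right)\partial_4,\\
F_2&=\partial_2+x_2\,\partial_4,\qquad\qquad F_0=F_1+(1-x_2)\,\partial_4 .
\end{aligned}\tag{1}
$$
Their brackets are
$$F_{01}=-\partial_4,\qquad F_{02}=-\partial_3-2x_1^2x_2\,\partial_4,\qquad F_{12}=F_{01}+F_{02},$$
so (A) holds everywhere. The momentum $p_4$ is constant, and we take $p_4=1$. Then $D=2(p_3+2x_1^2x_2)$, and $\bar z=(0,dx_4)$ belongs to $\Sigma_0$.

**Theorem 1.** *There are $c,\gamma>0$ such that (1) has a normal extremal $z(t)$, $|t|\le1$, with $z(0)=\bar z$ and the following property. Apart from $t=0$, it meets $\Sigma$ exactly along two infinite sequences of times, tending to $0^+$ and $0^-$. At each of these times it lies in $\Sigma_-$ and the control switches.*

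**Theorem 2.** *There are $c,\gamma>0$ such that (1) has a normal extremal with $z(0)=\bar z$ which meets $\Sigma$ only at $t=0$, and whose control makes infinitely many turns around the unit circle as $t\to0^+$ and as $t\to0^-$. In particular the control has infinite variation, and has no one-sided limit at $0$.*

We call such an extremal a *spiral* through $z(0)$.

**Theorem 3.** *Fix the system constructed in Theorem 2. There are integers $N$ and $n_0$ with the following properties.*

*(i) Let $\tilde F_0,\tilde F_1,\tilde F_2$ be smooth fields on a manifold $M$ of any dimension. If $z_0\in T^*M$ satisfies $\tilde H_I(z_0)=H_I(\bar z)$ for all words of length at most $N$, then there is a spiral through $z_0$. This applies to every smooth perturbation of (1) with the same $N$-jet at the origin.*

*(ii) Let $\dim M\ge n_0$ and $\bar x\in M$. For an open and dense set of systems in the Whitney $C^\infty$ topology, there is a spiral through a point of $\Sigma_0\cap T^*_{\bar x}M$ at which the Goh matrix is invertible.*

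### 2.1. Reduction to two scalar equations

Consider the system
$$yy''+\tfrac12y'^2+2r^2y+\zeta=0,\qquad \zeta''=c\,(y-\gamma r^4), \tag{2}$$
for functions of $r$. The energy $\mathcal E=\frac12yy'^2+r^2y^2+\zeta y$ satisfies $\mathcal E'=\zeta'y+2ry^2$.

**Proposition 1.** *Let $(y,\zeta)$ solve (2) with $y>0$. Put $w=1+y'$ and $dt=\frac12(1+w^2)\,dr$. Then*
$$(x_1,x_2,x_3)=\Big(r,\;y,\;\frac{\zeta'}c\Big),\qquad p=\Big(-\mathcal E+\gamma r^4\zeta+\frac{\zeta'^2}{2c},\;yy',\;\zeta,\;1\Big), \tag{3}$$
*with $x_4$ obtained by quadrature, is an extremal. Along it,*
$$H^{\max}=1,\qquad \rho=y\left(1+y'+\tfrac12y'^2\right),\qquad u_1+iu_2=e^{2i\arctan w}. \tag{4}$$

**Proof.** Set $a=p_1+(x_2-\gamma x_1^4)p_3+x_1^2x_2^2-\frac c2x_3^2$. For $p_4=1$,
$$H_1=a-p_2,\qquad H_2=p_2+x_2,\qquad H_0=1+a-p_2-x_2 . \tag{5}$$
Along (3) we have $a=-\frac12yy'^2$. Hence $(H_1,H_2)=y\,(\frac12(1-w^2),w)$, which gives (4). For this control,
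$$H_0+u_1H_1+u_2H_2=1+\frac{2}{1+w^2}\left(a-\tfrac12y'^2x_2+y'p_2\right).$$
In the time $r$, Hamilton's equations are therefore
$$x_1'=1,\qquad x_2'=y',\qquad x_3'=x_2-\gamma x_1^4,$$
$$p_1'=4\gamma x_1^3p_3-2x_1x_2^2,\qquad p_2'=\tfrac12y'^2-p_3-2x_1^2x_2,\qquad p_3'=cx_3 .$$
They follow from (2) and the formula for $\mathcal E'$. $\square$

System (2) is invariant under the dilations that give $(r,y,\zeta)$ the weights $(1,4,6)$. We look for one arch of $y$ which fits with its dilated copies. For small $\eta>0$, put $\lambda=\frac{1+\eta}{1-\eta}$.

**Proposition 2.** *For all small enough $\eta>0$ and $e\ge0$, there are $c,\gamma>0$ and functions $y\in H_0^1$, $\zeta\in C^2$ on $[1-\eta,1+\eta]$ such that $y>0$ and (2) holds in the interior, and*
$$\zeta(1+\eta)=\lambda^6\zeta(1-\eta),\qquad \zeta'(1+\eta)=\lambda^5\zeta'(1-\eta),\qquad \mathcal E(1\pm\eta)=e\,\eta^4(1\pm\eta)^{10}.$$
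*If $e=0$, then $y$ is $C^1$ up to the endpoints, where $y'\ne0$ and $\zeta<0$.*

**Blow up.** Set
$$r=1+\eta s,\qquad y=\eta^2Y,\qquad \zeta=\eta^2Z,\qquad \mathcal E=\eta^4E,\qquad c=C/\eta^2,\qquad \gamma=\eta^2m .$$
In Sections 2.2 and 2.3, primes denote derivatives in $s\in[-1,1]$. System (2) becomes
$$YY''+\tfrac12Y'^2+2r^2Y+Z=0,\qquad Z''=C(Y-mr^4). \tag{6}$$
At $\eta=0$ it is autonomous, and we shall find a family of even arches. The obstruction to continuing an arch to $\eta>0$ will turn out to be the difference of two integrals. The main point is that this difference changes sign within the family.

### 2.2. The case $\eta=0$

**A fixed point problem.** For $f\in L^2(-1,1)$, let $Y=Y_f$ solve $-Y''=f$, $Y(\pm1)=0$. Let $m$ be the mean of $Y$, and let $G$ be the primitive of $Y-m$ with zero mean. Then $G(1)=G(-1)$, so $\int_{-1}^1GY=0$. On the open set $\mathcal U$ where $\inf Y/(1-s^2)>0$ and $\int_0^1GY>0$, define
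$$\Psi(s)=\frac1{Y(s)^2}\int_s^1GY,\qquad C=\frac{\theta}{\Psi(0)},\qquad T_\theta f=1-C\Psi .$$
The parameter $\theta$ ranges over $[0,\theta_1]$, with $\theta_1=12/13$.

The map $T_\theta$ commutes with the reflection $s\mapsto-s$. With $\hat Y=Y/(1-s)$, we have
$$\Psi(s)=\hat Y(s)^{-2}\int_0^1\xi\,(G\hat Y)\big(1-\xi(1-s)\big)\,d\xi ,$$
and there is a similar formula near $s=-1$. Hence $f\mapsto\Psi$ is smooth and locally compact from $\mathcal U$ to $C^0$, and continuous from $C^k$ to $C^{k+1}$. In particular, fixed points are smooth on $[-1,1]$, and their convergence in $\mathcal U$ implies convergence in every $C^k$.

A fixed point satisfies $\big(Y^2(1+Y'')\big)'=-CGY$, that is,
$$Z'=CG,\qquad\text{where } Z:=-\left(YY''+\tfrac12Y'^2+2Y\right). \tag{7}$$
Thus it solves (6) for $\eta=0$.

**An invariant set.** Put $\sigma=s^2$, and let a subscript $\sigma$ denote the derivative of an even function with respect to $\sigma$. Let $\mathcal C$ be the set of even continuous $f$ which are concave in $\sigma$ and satisfy
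$$f(0)\ge0,\qquad f(1)=1,\qquad 0\le f_\sigma(0)\le6f_\sigma(1).$$
It is a compact subset of $\mathcal U$. For $f\in\mathcal C$, the function $G$ is odd and is positive on $(0,1)$. We write
$$h=Y(0)=\int_0^1(1-s)f,\qquad \nu=-Y'(1)=\int_0^1f,\qquad m=\int_0^1\frac{1-s^2}2f,\qquad \delta=1-\frac mh .$$

For $f\in\mathcal C$, the ratio $f/s^2$ is nonincreasing on $(0,1]$. For any $f$ with this last property, and any $\omega$ which changes sign once, from $+$ to $-$, at $s_0$,
$$\int_0^1f\omega\ \ge\ \frac{f(s_0)}{s_0^2}\int_0^1s^2\omega . \tag{8}$$

**Lemma 1.** *Let $f\in\mathcal C$ be smooth. Then $Y$ is concave in $\sigma$, $\Psi(1)=0$, and*
$$\tfrac1{30}\le-\Psi_\sigma\le\tfrac16,\qquad \Psi_{\sigma\sigma}\ge0 .$$
*The last inequality is strict unless $f\equiv1$. Consequently $T_\theta f\in\mathcal C$.*

**Proof.** If $f\equiv1$, then $Y=(1-\sigma)/2$ and $\Psi=(1-\sigma)/18$. Otherwise $f_\sigma(1)>0$. Put $k=-Y_{\sigma\sigma}$ and $g=G/s=\int_0^1Y(\xi s)\,d\xi-m$. From $f_\sigma=6k+4\sigma k_\sigma$ we get
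$$k(s)=\frac12\int_0^1\xi^2f_\sigma(\xi s)\,d\xi,\qquad -g_{\sigma\sigma}(s)=\frac14\int_0^1\xi^2(1-\xi^2)f_\sigma(\xi s)\,d\xi .$$
So $k>0$ and $k_\sigma\le0$. In particular $Y\ge h(1-\sigma)$, and $\delta\le1/3$.

The function $\xi^2(3\xi^2-1)$ has integral $4/15$, and its negative part has integral $2/(45\sqrt3)$. Since $f_\sigma(1)\le f_\sigma\le6f_\sigma(1)$,
$$\frac k3+g_{\sigma\sigma}=\frac1{12}\int_0^1\xi^2(3\xi^2-1)f_\sigma(\xi s)\,d\xi\ \ge\ \frac{f_\sigma(1)}{12}\Big(\frac4{15}-\frac{10}{45\sqrt3}\Big)>0. \tag{9}$$

The function $\Psi$ is nonnegative, vanishes at $1$, and solves
$$Y\Psi_\sigma+2Y_\sigma\Psi=-g/2. \tag{10}$$
Differentiating (10) at $s=1$ gives $\Psi_\sigma(1)=-m/(6\nu)$. By (8), $5m-\nu=\frac12\int_0^1(3-5s^2)f\ge0$. Hence $\Psi_\sigma(1)\le-1/30$.

Differentiating (10) twice gives
$$Y\Psi_{\sigma\sigma\sigma}+4Y_\sigma\Psi_{\sigma\sigma}=-\tfrac12g_{\sigma\sigma}+5k\Psi_\sigma+2k_\sigma\Psi .$$
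By (9), the right side is negative wherever $\Psi_\sigma\le-1/30$. At $s=1$ this yields $\Psi_{\sigma\sigma}(1)>0$.

Suppose $\Psi_{\sigma\sigma}$ has a largest zero $s_*\in[0,1)$. Then $\Psi_\sigma\le-1/30$ on $[s_*,1]$, so $Y^4\Psi_{\sigma\sigma}$ is strictly decreasing there. This is impossible, because it vanishes at both ends. Thus $\Psi_{\sigma\sigma}>0$ everywhere.

Finally, (10) at $s=0$ gives $-\Psi_\sigma(0)\le g(0)/(2h)=\delta/2\le1/6$. $\square$

Let $\mathcal S$ be the compact set of pairs $(f,\theta)\in\mathcal C\times[0,\theta_1]$ such that $f=T_\theta f$. On $\mathcal S$ we have $f(0)=1-\theta$.

**Lemma 2.** *Some neighborhood of $\mathcal S$ in $L^2\times[0,\theta_1]$ contains no other solution of $f=T_\theta f$.*

**Proof.** For small $\theta$, the map $T_\theta$ is a contraction of a fixed ball around $1$. The iterates of $1$ stay in $\mathcal C$ by Lemma 1. This settles the point $(1,0)$. Now let $(f,\theta)\in\mathcal S$ with $\theta>0$.

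*Step 1: $\mathrm{Id}-dT_\theta(f)$ is injective on odd functions.* Suppose not, and let $W_1\neq0$ be the corresponding variation of $Y$. It is odd, of class $C^1$, and vanishes at $\pm1$. The variations of $C$ and $m$ vanish by symmetry. By (7), $W_1$ solves
$$(\mathcal LW)'=-C\Gamma,\qquad \mathcal LW:=(YW')'+(2-f)W, \tag{11}$$
where $\Gamma$ is the primitive of $W$ with zero mean. The odd function $Y'$ also solves (11), and it does not vanish at $1$. So (11) has a plane of odd $C^1$ solutions.

For each of them, $\mathcal LW=-C\int_0^s\Gamma$ vanishes at $\pm1$. Multiplying (11) by $\Gamma$ and integrating by parts gives
$$\int_{-1}^1\big(YW'^2-(2-f)W^2\big)=-C\int_{-1}^1\Gamma^2\le0. \tag{12}$$

By concavity, $f\ge1-\theta+\theta\sigma$. Therefore
$$2-f\le\mu:=1+\theta-\theta\sigma,\qquad 12\,Y\ge(1-\sigma)(6-5\theta+\theta\sigma).$$
Put $\beta=1+2\theta/3$, and use the variable $\xi=\beta^{-1}\int_0^s\mu\in[-1,1]$. We claim that $12\,Y\mu>\beta^2(1-\xi^2)$ on $(-1,1)$. It is enough to check that
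$$(6-5\theta+\theta\sigma)(1+\theta-\theta\sigma)-\frac{\beta^2-\sigma(1+\theta-\theta\sigma/3)^2}{1-\sigma}>0 .$$
The left side is a concave quadratic polynomial in $\sigma$. Its values at $0$ and $1$ are $5-\frac13\theta-\frac{49}9\theta^2\ge\frac9{169}$ and $5-\frac{14}3\theta\ge\frac9{13}$. This proves the claim.

Choose $W\ne0$ in the plane with $\int W\xi\,d\xi=0$. Its expansion in Legendre polynomials starts in degree at least three, so $\int(1-\xi^2)W_\xi^2\,d\xi\ge12\int W^2d\xi$. Hence
$$\int YW'^2\,ds>\frac\beta{12}\int(1-\xi^2)W_\xi^2\,d\xi\ge\beta\int W^2\,d\xi=\int\mu W^2\,ds ,$$
which contradicts (12).

*Step 2: nearby solutions are in $\mathcal S$.* Since $dT_\theta(f)$ is compact, $\mathrm{Id}-dT_\theta(f)$ is bounded below on odd functions. A nearby fixed point and its reflection are both fixed points. Their difference $\psi$ is odd and satisfies $\psi-dT_\theta(f)\psi=o(\|\psi\|)$, so $\psi=0$.

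Nearby fixed points are thus even, equal to $1$ at $s=1$, and $C^2$-close to $f$ as functions of $\sigma$. By Lemma 1, $f$ satisfies the open conditions $f(0)>0$, $f_{\sigma\sigma}<0$ and $0<f_\sigma(0)<6f_\sigma(1)$. So they belong to $\mathcal C$. $\square$

**The change of sign.** On $\mathcal S$, put
$$P=\int_0^1YY'^2,\qquad Q=C\int_0^1G^2 .$$
By (7), the quantity $J=\frac12YY'^2+Y^2+(Y-m)Z-\frac C2G^2$ is constant. Evaluating it at $1$, at $0$, and in the mean, and using $\int_0^1(Y-m)Z=-Q$, we find
$$J=-mZ(1)=\tfrac12m\nu^2=h^2(1-\delta-\theta\delta)=\tfrac12P-\tfrac32Q+\int_0^1Y^2 . \tag{13}$$
Multiplying the definition of $Z$ by $Y$ and integrating gives
$$m\int_0^1Z=\tfrac32P+Q-2\int_0^1Y^2. \tag{14}$$

**Lemma 3.** *On $\mathcal S$, we have $Q<P$ for small $\theta$, and $Q>P$ for $\theta=\theta_1$.*

**Proof.** The first assertion holds because $Q=O(\theta)$, while $P$ is bounded below on $\mathcal C$. Let $\theta=12/13$, and put
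$$q=1-\frac Yh,\qquad S=\int_0^1q^2\,ds,\qquad \varphi=\frac{\theta\delta}{1-\delta}<\frac12 .$$
From (13),
$$\tfrac12\nu^2=h(1-\varphi),\qquad \tfrac32(Q-P)=h^2\big(S-(1-\theta)\delta\big)-P. \tag{15}$$

*A bound on $P$.* As functions of $\sigma$, $1-f$ is convex and $Y$ is concave, and both vanish at $1$. So $(1-f)/Y$ is a nondecreasing function of $Y$. Moreover $\int_0^h(1-f)\,dY=h-\frac12\nu^2=h\varphi$. It follows that $\int_0^Y(1-f)\,dY\le h\varphi(1-q)^2$, and therefore
$$\tfrac12Y'^2=\int_Y^hf\,dY\le h\,q\,\Lambda(q),\qquad \Lambda(q):=1-2\varphi+\varphi q .$$
We use $ds=h\,dq/|Y'|$ and Jensen's inequality:
$$S\ge\sqrt{h/2}\int_0^1q^{3/2}\Lambda^{-1/2}dq\ge\tfrac25\sqrt{h/2}\;\Lambda(\tfrac57)^{-1/2},$$
$$P\le h^2\sqrt{2h}\int_0^1(1-q)q^{1/2}\Lambda^{1/2}dq\le\tfrac4{15}h^2\sqrt{2h}\;\Lambda(\tfrac37)^{1/2}.$$
Since $\Lambda(\frac37)\Lambda(\frac57)\le\Lambda(\frac47)^2$, we get $P\le\frac43(1-\frac{10}7\varphi)h^2S$. Then (15) gives
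$$\frac{3(Q-P)}{2h^2}\ge S\Big(\frac{40}{21}\varphi-\frac13\Big)-\frac\delta{13}. \tag{16}$$

*Bounds on $S$ and $\delta$.* We have $hq(s)=s^2\int_0^1(1-\xi)f(\xi s)\,d\xi\ge hs^4$, so $S\ge1/9$.

Write $13f=1+12\hat f$. Then $0\le\hat f\le1$, and $\hat f/s^2$ is nonincreasing. Take $\omega=(1-s)(\frac{17}{30}-s)$, for which $\int_0^1\omega=\frac7{60}$ and $\int_0^1s^2\omega=-\frac1{360}$. By (8) applied to $\hat f$,
$$26h\Big(\delta-\frac{13}{60}\Big)=13\int_0^1f\omega\ge\frac7{60}-\frac{30}{289}>0 .$$
So $\delta>13/60$ and $\varphi>12/47$.

The parenthesis in (16) is now positive, and we may replace $S$ by $1/9$. The resulting expression is increasing in $\delta$. At $\delta=13/60$ it equals $\frac{151}{8883}-\frac1{60}$, which is positive. $\square$

### 2.3. The case $\eta>0$: proof of Proposition 2

We use the following classical result [8].

**Theorem (Leray–Schauder).** *Let $X$ be a Banach space and $\Omega$ a bounded, relatively open subset of $X\times[\theta',\theta'']$. Let $T:\bar\Omega\to X$ be continuous with relatively compact image, and without fixed point on the relative boundary of $\Omega$. Then the degree of $\mathrm{Id}-T(\cdot,\theta)$ on the slice $\Omega_\theta$ does not depend on $\theta$, and is unchanged by uniformly small compact perturbations of $T$. If it is nonzero, a connected set of fixed points meets both $\theta=\theta'$ and $\theta=\theta''$.*

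By Lemma 2, we can choose a bounded open neighborhood $\Omega$ of $\mathcal S$ whose closure contains no other fixed point. We take it so small that $Y_f/(1-s^2)$ and $\Psi(0)$ have positive lower bounds on it. The degree is $1$, because $T_0\equiv1$.

Fix $\theta_0>0$ so small that $Q<P$ on $\mathcal S\cap\{\theta=\theta_0\}$, and restrict $\Omega$ to $\theta\ge\theta_0$. We keep the function $C=C(f,\theta)$ of Section 2.2, which is now bounded away from zero, and we redefine $Y$, $Z$ and $m$.

**The perturbed map.** Let $\chi=(1\pm\eta)^{10}$ for $\pm s>0$. Let $Y$ minimize
$$\int_{-1}^1\Big(\tfrac12Y'^2-fY+\frac{e\chi}Y\Big)$$
among positive functions of $H^1_0$. For $e=0$ this gives $Y=Y_f$. The functional is uniformly convex, so the minimizer is unique and depends continuously on $f$.

The difference $W=Y-Y_f$ minimizes $\int\big(\frac12W'^2+e\chi/(Y_f+W)\big)$. Comparison with its positive part shows that $W\ge0$. Comparison with $e^{1/2}(1-s^2)^{2/3}$ shows that $\|W\|_{H^1}^2=O(e^{1/2})$. In the interior,
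$$-Y''=f+e\chi/Y^2 . \tag{17}$$
So $W$ is concave, and it tends to $0$ in $C^1_{\rm loc}$ as $e\to0$, uniformly on $\bar\Omega$.

Next, let $Z''=C(Y-mr^4)$ and
$$E(s)=e\chi(s)-\int_s^{\pm1}\left(Z'Y+2\eta rY^2\right)\qquad\text{for }\pm s>0 .$$
We fix the three constants $m$, $Z'(0)$, $Z(0)$ by the linear conditions
$$Z'(1)=\lambda^5Z'(-1),\qquad Z(1)=\lambda^6Z(-1),\qquad \left(\tfrac12YY'^2+Y^2+ZY\right)(0)=E(0^+). \tag{18}$$
For $\eta=0$ this system is triangular, with diagonal entries bounded away from zero. It is therefore uniformly solvable for small $\eta$. Define
$$T^{\eta,e}_\theta f=r^2+\frac{E-e\chi}{Y^2}.$$
For $\eta=e=0$ we have $Z'=CG$, and we recover $T_\theta$.

For $0\le s\le s'\le1$, concavity gives $W(s')\le2W(s)$. Since $Y_f$ is comparable to $1-s^2$, it follows that $\int_s^1Y=O(Y(s)^2)$. The same holds near $-1$. Thus $T^{\eta,e}_\theta f$ is uniformly bounded in $L^\infty$.

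On each half of the interval, away from $\pm1$, it is also bounded in $H^1$, continuous in $(f,\theta)$, and uniformly close to $T_\theta f$. Hence $T^{\eta,e}:\bar\Omega\to L^2$ is continuous and compact, and it tends uniformly to $T$ as $(\eta,e)\to0$.

For small $(\eta,e)$ we obtain a connected set of fixed points joining $\theta=\theta_0$ to $\theta=\theta_1$. By compactness, these fixed points approach $\mathcal S$ as $(\eta,e)\to0$.

**Removing the jump of $E$.** The jump at $0$ is
$$E(0^-)-E(0^+)=\int_{-1}^1(Z'Y+2\eta rY^2)-e(1-\eta)^{10}(\lambda^{10}-1).$$
Substitute $Y=Z''/C+mr^4$ in the term $Z'Y$, integrate by parts, and use (18). The jump equals $\eta\mathcal M$, where
$$\mathcal M=\frac{\lambda^{10}-1}\eta\left[\frac{Z'^2}{2C}+mr^4Z-er^{10}\right]_{s=-1}+\int_{-1}^1\left(2rY^2-4mr^3Z\right).$$
This is a continuous function on $\bar\Omega$, and it converges uniformly as $(\eta,e)\to0$. On $\mathcal S$, by (13) and (14), its limit is
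$$20\,mZ(1)+4\int_0^1Y^2-8m\int_0^1Z=22\,(Q-P).$$
By Lemma 3, $\mathcal M$ takes both signs on our connected set. Choose a fixed point at which $\mathcal M=0$.

At this fixed point, $E$ is $C^1$ with $E'=Z'Y+2\eta rY^2$, and (17) reads $-Y''=r^2+E/Y^2$. Hence $E/Y-\frac12Y'^2-r^2Y$ has derivative $Z'$. By the last condition in (18),
$$Z=E/Y-\tfrac12Y'^2-r^2Y .$$
Eliminating $E$ gives (6), and $E$ is the rescaled energy. The boundary conditions of Proposition 2 hold by construction. We have $C>0$, and $m>0$ because $m$ is close to the mean of $Y$.

If $e=0$, then $Y=Y_f$ is $C^1$ with nonzero slopes at $\pm1$, and $E=O(Y^2)$. So $Z(\pm1)=-\frac12Y'(\pm1)^2<0$. $\square$

### 2.4. The extremals

#### 2.4.1. Proof of Theorems 1 and 2

Extend the solution given by Proposition 2 to $r>0$ by
$$y(\lambda r)=\lambda^4y(r),\qquad \zeta(\lambda r)=\lambda^6\zeta(r).$$
Extend it to $r<0$ as a pair of even functions. System (2) holds away from $0$ and from the points $\pm r_n$, where $r_n=\lambda^{-n}(1-\eta)$, $n\in\mathbb Z$.

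At $\pm r_n$, the functions $y,\zeta,\zeta',\mathcal E$ are continuous. So is $yy'$, because $(yy')^2=2y(\mathcal E-r^2y^2-\zeta y)$ tends to $0$. As $r\to0$, all these functions tend to $0$. The curve (3) is therefore continuous and, with $x_4(0)=0$, passes through $\bar z$.

By scaling, $y'^2$ is integrable near $0$. So $r\mapsto t$ is a homeomorphism of $\mathbb R$, which we normalize by $t(0)=0$. By Proposition 1, the curve solves the extremal equations outside a countable closed set of times. Their right side is locally bounded, so the curve is locally Lipschitz and is an extremal, with $H^{\max}=1$.

*Take $e=0$.* At $\pm r_n$ we have $\rho=0$ and $D=2\zeta<0$. The derivative $y'$ jumps from a negative value to a positive one, so the control jumps, by (4). Between these points $\rho>0$. This proves Theorem 1.

*Take $e>0$.* At $\pm r_n$, formula (4) gives $\rho=\mathcal E>0$, so $\Sigma$ is met only at $t=0$. At the ends of each arch, $y\to0$ and $\frac12yy'^2\to\mathcal E>0$. Thus $y'$ goes from $+\infty$ to $-\infty$, and by (4) the argument of $u$ changes by $-2\pi$ along each arch. This proves Theorem 2. $\square$

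#### 2.4.2. Proof of Theorem 3

**Change of time.** In the model, fix $p_4=1$ and forget the cyclic variable $x_4$. Put $V=(V_0,V_1,V_2)=(1-H_0,H_1,H_2)$. By (5),
$$K:=\tfrac12(V_1^2+V_2^2-V_0^2)=\tfrac12p_2^2+ax_2,\qquad \vec K=\sum_{i=0}^2V_i\vec H_i .$$
Give $(x_1,x_2,x_3,p_1,p_2,p_3)$ the weights $(1,4,5,10,7,6)$, and let $\Delta$ be the dilation of ratio $\lambda$. The polynomial $K$ has weight $14$ and the symplectic form has weight $11$. So if $z(\tau)$ is an orbit of $\vec K$, then so is $\Delta z(\lambda^3\tau)$.

In the time $d\tau=dt/\rho$, the half $r>0$ of the spiral is an orbit $z_*(\tau)$, $\tau<0$, of $\vec K$, with $z_*(\tau)=\Delta z_*(\lambda^3\tau)$. The vector $V$ does not vanish on it, and is an invertible linear function of $(x_2,p_2,a)$, whose weights are $4,7,10$. Hence, for $\tau\le-1$,
$$c_1|\tau|^{-10/3}\le|V(z_*)|\le c_2|\tau|^{-4/3} \tag{19}$$
with $c_1,c_2>0$.

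Let $\Phi(\tau,\tau')$ be the resolvent of the linearized equation along $z_*$, and put $\Phi_0=\Phi(-1,-\lambda^3)$. By self-similarity,
$$\Phi(-\lambda^{3j},-\lambda^{3n})=\Delta^{-j}(\Phi_0\Delta^{-1})^{n-j}\Delta^n\qquad(0\le j\le n).$$
So there is $\kappa\ge0$ such that $\|\Phi(\tau,\tau')\|=O(|\tau'|^\kappa)$ for $\tau'\le\tau\le-1$. Set $L=\kappa+4$, and choose an integer $N>6L$.

**Comparison of the two systems.** Let $v:(-\infty,\tau_0]\to\mathbb R^3$ be continuous with $|v|=O(|\tau|^{-4/3})$, where $\tau_0<0$ and $|\tau_0|$ is large. Let $z_v$ and $\tilde z_v$ be the trajectories of the Hamiltonians $\sum v_iH_i$ and $\sum v_i\tilde H_i$ which start from $\bar z$ and $z_0$ at $\tau=-\infty$.

In both systems, $dH_I/d\tau=\sum v_iH_{iI}$. The differences $\tilde H_I(\tilde z_v)-H_I(z_v)$ are bounded for words of length $N+1$, and vanish at $-\infty$ for shorter words. Since $\int_{-\infty}^\tau|v|=O(|\tau|^{-1/3})$, integrating $N$ times gives
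$$R_v:=\tilde V(\tilde z_v)-V(z_v)=O(|\tau|^{-N/3}), \tag{20}$$
where $\tilde V=(1-\tilde H_0,\tilde H_1,\tilde H_2)$.

Consider the convex set of continuous pairs $(d,R)$ on $(-\infty,\tau_0]$ with $|d|\le|\tau|^{-L}$ and $|R|\le|\tau|^{-2L}$. Put $v=V(z_*+d)+R$, and send $(d,R)$ to $(\hat d,R_v)$, where
$$\hat d(\tau)=\int_{-\infty}^\tau\Phi(\tau,\tau')\Big[\sum v_i\vec H_i(z_*+d)-\vec K(z_*)-\frac{\partial\vec K}{\partial z}(z_*)\,d\Big](\tau')\,d\tau' .$$
The bracket is $O(|d|^2+|R|)$, so $\hat d=O(|\tau|^{-L-3})$. Together with (20), this shows that the set is mapped into itself when $|\tau_0|$ is large. The map is continuous for locally uniform convergence, and its image is locally equicontinuous. By the Schauder–Tychonoff theorem, it has a fixed point.

At the fixed point $z_*+d=z_v$, and therefore $v=\tilde V(\tilde z_v)$. So $\tilde z_v$ is an orbit of the Hamiltonian $\frac12(\tilde V_1^2+\tilde V_2^2-\tilde V_0^2)$. It lies in the zero level, because it tends to $z_0$.

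By (19), $v-V(z_*)=o(|V(z_*)|)$. Hence $v_0=|(v_1,v_2)|>0$ for large $|\tau|$, and the argument of $(v_1,v_2)$ differs by $o(1)$ from that of the model. In the time $dt=v_0\,d\tau$, the curve $\tilde z_v$ is a normal extremal. It leaves $z_0$ at a finite time, does not meet $\Sigma$ again, and its control makes infinitely many turns. The half $r<0$ is treated in the same way, with $\tau\to+\infty$. This proves (i).

**Generic systems.** Let $n_0$ be the dimension of the free nilpotent Lie algebra of step $N$ on three generators, and choose a basis of it made of brackets. Independence of these brackets at $\bar x$ is the nonvanishing of a polynomial in the jets of the fields. If $\dim M\ge n_0$, this polynomial is not identically zero, as the left-invariant fields of the free nilpotent group show. The condition is therefore open and dense.

When it holds, some $z_0\in T_{\bar x}^*M$ takes the values of the model on the basis, hence on all brackets of length at most $N$. Then $z_0\in\Sigma_0$, $\tilde H_{12}(z_0)=-1$, and (i) applies. $\square$

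**Remark 1.** Along the singular flow of (1) through $\bar z$, we have $x_2=0$ and $D=-c\gamma x_1^6/15$. The zero has order six, so there is no conflict with [9], where it is simple. We do not prove that six is the smallest order at which chattering can occur.

**Remark 2.** The Hamiltonian $K$ has the form of a hyperbolic symbol with double characteristics, and $\Sigma_0$ corresponds to a change of spectral type. Bicharacteristics tangent to the double set at such points are studied in [3].

*Example.* The difficulty in Theorem 1 comes from asking for polynomial fields. With flat data, chattering under (A) is easy to produce. Let $b(r)=e^{-1/r^2}\sin(1/r)$ and $\zeta=-bb''-\frac12b'^2$. Take
$$F_1=\partial_1-\partial_2+x_2\,\partial_3+x_2\,\zeta(x_1)\,\partial_4,$$
and define $F_2$ and $F_0$ as in (1). This smooth system satisfies (A). For $p_3=0$, the computation of Proposition 1 leads to $yy''+\frac12y'^2+\zeta=0$. The solution $y=|b|$ gives an extremal which switches at every nonzero root of $b$.
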